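# Sharp bounds for vaccine effects when belief is confounded by a single trait

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adverse events can reveal the treatment assignment in a vaccine trial, and participants who believe they were vaccinated may behave differently. Recent work bounds the immunological and total vaccine efficacy (VE) in such trials by assuming that an unmeasured personality trait acts monotonically on both belief and infection risk. The derivation works equally well for any number of independent traits. We ask whether the number matters, and show that it does when adverse events are an instrument for belief. For a single trait, we characterize the identified set exactly and find that the existing bounds for the immunological VEs are generically not sharp. For rare infections, the characterization requires a matrix of selection biases to be a matrix of winning probabilities of independent dice. This yields a testable inequality and a closed-form lower bound for the total VE that is sharp for rare infections. With two traits, the dice constraints disappear. The same data can nearly point identify a VE under one trait and leave it almost unrestricted under two. In a numerical example, the lower bound for the total VE rises from −2.9% to 11.1%.

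## 1 Introduction

A vaccine that causes more adverse events (AEs) than its placebo gives trial participants a clue about their assignment. In the ENSEMBLE2 COVID-19 trial (Hardt et al., 2022), for example, solicited AEs were recorded for 57.3% of vaccine recipients and 22.5% of placebo recipients (Axelrod et al., 2025). If participants act on such clues, the reported vaccine efficacy (VE) mixes an immunological effect with a behavioral one.

Stensrud et al. (2024) defined estimands that separate these effects, and identified them from trials that record each participant's *belief* about the assignment. Axelrod et al. (2025) allowed belief and infection to have an unmeasured common cause, and derived nonparametric bounds. Their most informative bounds assume that this cause acts monotonically on both variables. The bounds are narrowest when AEs serve as an instrument for belief.

The examples offered for the monotonicity assumption are single traits, such as optimism or neuroticism. The proofs, however, use only the sign of a covariance, and that sign is the same for any number of independent traits (Esary et al., 1967). This raises the question we study: does knowing that there is only one trait tell us more about the vaccine?

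We show that it does. We characterize the identified set under one trait, for any number of AE grades and any level of infection risk. For rare infections, the characterization reduces to a condition on the winning probabilities of independent dice. From it we obtain a closed-form bound for the total VE. We then show that a second trait removes all of this information for rare infections, and that the resulting loss can be arbitrarily large.

Several lines of work are related. VanderWeele (2008) used monotone confounding to sign a bias, and Manski and Pepper (2000) assumed the resulting selection inequality directly. Ding et al. (2017) studied bias amplification with an instrument and a monotone scalar confounder. They noted that their results carry over to independent components, whereas ours concern what does not carry over. Mogstad et al. (2018) obtained bounds by linear programming when treatment is determined by a scalar latent variable crossing a threshold. Here the belief probability is an unknown monotone function, which makes the problem nonlinear. Olivas-Martinez and Tchetgen Tchetgen (2026) and Qi and Xiong (2026) gave sharp instrumental variable bounds under numerical limits on confounding, and the latter showed that bounds on two means need not be jointly attainable. We use no sensitivity parameter.

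The closest mathematical precedent is in psychometrics, where a single monotone trait is known to imply more than nonnegative covariances (Holland and Rosenbaum, 1986). In particular, Ellis (2014) proved a multiplicative inequality for the correlations among three binary items. Chaining that inequality constrains belief–outcome pairs, but the constraint fades as the infection risk tends to zero. Ours do not. Restrictions on the winning probabilities of independent random variables go back to Steinhaus and Trybuła (1959) and Trybuła (1965); see also Vuksanovic and Hildebrand (2020). To our knowledge, they have not been connected to monotone confounding.

Section 2 reviews the framework and the existing bounds, and Section 3 explains why the number of traits can matter. Section 4 treats a single trait and Section 5 treats two or more. Section 6 gives a numerical example, and Section 7 discusses limitations. The proofs are in the Appendix.

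## 2 Review of the existing framework

### 2.1 Notation

We follow the notation of Axelrod et al. (2025). The randomized assignment is $A\in\{0,1\}$, the belief of having been vaccinated is $B\in\{0,1\}$, and the infection indicator is $Y$. The message $M$ equals $-1$ under blinding, and equals $1$ or $0$ when participants are told that they were or were not vaccinated. The AE grade is $S\in\{0,\dots,K-1\}$, so $K=2$ corresponds to an AE indicator. Unmeasured causes are denoted by $U$.

The observed distribution $P$ comes from a blinded two-arm trial. We write
$$p_{1.a}=\Pr(Y=1\mid A=a),\qquad p_{1.abs}=\Pr(Y=1\mid A=a,B=b,S=s),$$
and $\gamma_{s.a}=\Pr(S=s\mid A=a)$.

### 2.2 Causal estimands

Let $\mu_{am}=E(Y^{a,m})$ be the risk under assignment $a$ and message $m$, and let $\mu=(\mu_{00},\mu_{10},\mu_{01},\mu_{11})$. The immunological effects and the total effect are
$$VE(m)=1-\frac{\mu_{1m}}{\mu_{0m}}\quad(m=0,1),\qquad VE_T=1-\frac{\mu_{11}}{\mu_{00}}.$$
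The total effect describes deployment, where people know their vaccination status.

### 2.3 Monotonicity-based bounds

We work under Figure 3a of Axelrod et al. (2025), with the unmeasured exposure node omitted.

**Assumption 1** (Causal structure). *The variables follow a nonparametric structural equation model with independent errors whose arrows are*
$$A\to S\to B\to Y,\qquad A\to Y,\qquad M\to B,\qquad B\leftarrow U\to Y, \tag{1}$$
*and $B=M$ whenever $M\in\{0,1\}$.*

This structure describes mild AEs that inform belief but have no other connection to infection. It implies that $\pi_s=\Pr(B=1\mid A=a,S=s)$ does not depend on $a$, and we consider only distributions $P$ with this property.

**Assumption 2** (Positivity). *For all $a,b,s$, we have $\gamma_{s.a}>0$, $0<\pi_s<1$ and $0<p_{1.abs}<1$.*

Let $o_s=\pi_s/(1-\pi_s)$ be the odds of belief. In the blinded trial, define
$$g_s(u)=\Pr(B=1\mid S=s,U=u),\qquad f_{ab}(u)=\Pr(Y=1\mid A=a,B=b,U=u).$$
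Since $U$ is independent of $(A,S)$, taking expectations over $U$ gives
$$\pi_s=Eg_s,\qquad \mu_{am}=Ef_{am},\qquad \pi_sp_{1.a1s}=E(g_sf_{a1}),\qquad (1-\pi_s)p_{1.a0s}=E\{(1-g_s)f_{a0}\}. \tag{2}$$
Conversely, any law of $U$ and any $[0,1]$-valued functions satisfying (2) define a model for (1) that reproduces $P$.

**Assumption 3** ($U$ monotonicity with $d$ traits). *The vector $U$ has $d$ independent real components, and every $g_s$ and $f_{ab}$ is nondecreasing in each component.*

With $d=1$, optimism alone might make participants both more likely to believe they were vaccinated and more exposed. With $d=2$, optimism and an unrelated trait may each do so. Assumption 9 of Axelrod et al. (2025) lists $f_{ab}$ only for $b=1$. Their bound on $\mu_{a0}$ needs it for $b=0$, so we include both.

**Assumption 4** ($M$ monotonicity). *For $a=0,1$, we have $\mu_{a0}\le p_{1.a}\le\mu_{a1}$.*

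Bounded, coordinatewise nondecreasing functions of independent real variables have nonnegative covariance (Esary et al., 1967). Assumptions 1–3 therefore give
$$\mu_{a0}\ge\underline p_a:=\max_s p_{1.a0s},\qquad \mu_{a1}\le\overline p_a:=\min_s p_{1.a1s}. \tag{3}$$
Adding Assumption 4 gives the bounds in Proposition 4 of Axelrod et al. (2025):
$$
\begin{aligned}
1-p_{1.1}/\underline p_0&\le VE(0)\le 1-\underline p_1/p_{1.0},\\
1-\overline p_1/p_{1.0}&\le VE(1)\le 1-p_{1.1}/\overline p_0,\\
1-\overline p_1/\underline p_0&\le VE_T\le 1-p_{1.1}/p_{1.0}.
\end{aligned}\tag{4}
$$
The lower bound for $VE_T$ does not use Assumption 4. None of the bounds depends on $d$.

## 3 Motivation for counting traits

For a candidate vector $\mu$, define a $K\times4$ matrix $H=H(\mu)$, with rows $s$ and columns $j=am$, by
$$H_{s,a0}=1-\frac{p_{1.a0s}}{\mu_{a0}},\qquad H_{s,a1}=o_s\left(\frac{p_{1.a1s}}{\mu_{a1}}-1\right). \tag{5}$$
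By (2), a model with $Eg_s=\pi_s$ and $Ef_j=\mu_j$ reproduces $P$ if and only if
$$\operatorname{Cov}(g_s,f_j)=(1-\pi_s)\,\mu_j\,H_{sj}\quad\text{for all }s,j. \tag{6}$$
At the true $\mu$, each entry is a relative selection bias,
$$H_{s,am}=1-\frac{E(Y^{a,m}\mid B=0,S=s)}{E(Y^{a,m})}.$$
When $\mu_j\le\pi_s$, it is the homogeneity coefficient of Loevinger (1948).

The inequalities (3) say only that $H\ge0$. To reach the lower bound for $VE_T$, belief must be unconfounded for $Y^{0,0}$ at one AE grade, and unconfounded for $Y^{1,1}$ at a possibly different grade. Two traits can arrange this, because belief may depend on one trait while the relevant risk depends on the other. Two nonconstant nondecreasing functions of a single trait are always positively correlated. With one trait, the entries of $H$ therefore restrict each other, both within and across arms.

Let $\mathcal I_d(P)$ be the set of vectors $\mu$ compatible with $P$ under Assumptions 1–3. Assumption 4 involves only $\mu$ and $P$, so it can be imposed afterwards by intersection. A bound is *sharp* if it equals the infimum or supremum of the VE over the identified set.

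Infections are usually rare in vaccine trials, so we also consider a limiting set. For $0<\varepsilon\le1$, let $P_\varepsilon$ be obtained from $P$ by multiplying every $p_{1.abs}$ by $\varepsilon$. Define
$$\mathcal R_d(P)=\{\mu\in(0,\infty)^4:\ \varepsilon\mu\in\mathcal I_d(P_\varepsilon)\text{ for all sufficiently small }\varepsilon\}.$$
Multiplying every $f_j$ by $\varepsilon$ shows that $\mathcal I_d(P)\subseteq\mathcal R_d(P)$. Passing from $(\mu,P)$ to $(\varepsilon\mu,P_\varepsilon)$ leaves $H$, the VEs and Assumption 4 unchanged.

We call a bound *sharp for rare infections* if it equals the infimum or supremum over $\mathcal R_d(P)$. Such a bound is valid at every level of risk. It is also the best possible among bounds that, like (4), take the same value at $P$ and $P_\varepsilon$.

## 4 Bounds for vaccine effects under a single trait

### 4.1 The identified set

The following proposition describes everything that a single trait implies about $\mu$.

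**Proposition 1.** *A vector $\mu\in(0,1)^4$ belongs to $\mathcal I_1(P)$ if and only if there are independent nonnegative random variables $V_s$ and $W_j$ such that, for all $s$ and $j$,*
$$H_{sj}(\mu)=E\min(1,V_sW_j),\qquad EV_s\le o_s,\qquad EW_j\le\frac{1-\mu_j}{\mu_j}. \tag{7}$$
*The set $\mathcal I_1(P)$ is compact, and each of its points is attained by a trait with at most $4K+9$ levels.*

The sharp bounds for every VE are thus the optimal values of a finite polynomial program, a type of problem for which Duarte et al. (2024) describe global algorithms. The unknowns are the level probabilities and the values of $g_s$ and $f_j$. The constraints are (2), monotonicity and, if desired, Assumption 4. The next proposition shows that this program improves on (4) for generic data.

**Proposition 2.** *Let Assumptions 1–4 hold with $d=1$. Suppose that, for each $(a,b)$, the risk $p_{1.abs}$ is not constant in $s$.*

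1. *If $\mu\in\mathcal I_1(P)$ and $\mu_{am}=p_{1.ams}$ for some $a,m,s$, then $\mu_{a'm'}=p_{1.a'm's}$ for all $a',m'$.*
2. *If $p_{1.abs}\ne p_{1.a}$ for all $a,b,s$, then none of the four bounds for $VE(0)$ and $VE(1)$ in (4) is sharp.*
3. *The lower bound for $VE_T$ in (4) can be sharp only if a single grade $s$ attains all four extrema in (3).*

### 4.2 Rare infections

The improvement in Proposition 2 could vanish as infections become rare. We now determine what remains in that limit.

Call a $K\times4$ matrix $H$ a *dice matrix* if there are independent real random variables $X_s$ and $T_j$ with
$$H_{sj}=\Pr(X_s\le T_j)\quad\text{for all }s,j.$$
There is one die for each AE grade and one for each potential outcome. A *chain* is a finite sequence $z^1\le\dots\le z^n$ in $[0,1]^K$, ordered coordinatewise. Call $H$ *strict* if all its columns lie in the interior of the convex hull of one chain.

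**Proposition 3.** *A matrix is a dice matrix if and only if its columns lie in the convex hull of one chain. The strict matrices form an open and dense subset of the dice matrices. Moreover:*

1. *If $\mu\in\mathcal R_1(P)$, then $H(\mu)$ is a dice matrix. In particular, for $s\ne s'$ and $j\ne j'$,*
$$H_{sj}H_{s'j'}+(1-H_{s'j})(1-H_{sj'})\le1. \tag{8}$$
2. *If $H(\mu)$ is strict, then $\mu\in\mathcal R_1(P)$. If $H(\mu)$ is any dice matrix, then $\mu\in\mathcal R_1(P')$ for distributions $P'$ arbitrarily close to $P$.*

Inequality (8) limits how far the selection biases can cross. Belief cannot be strongly confounded only for outcome $j$ at one grade and only for outcome $j'$ at another. The inequality holds at every level of risk.

The number of traits also has observable consequences. Under Assumption 4, inequality (8) implies
$$p_{1.00s}\,p_{1.10s'}+p_{1.00s'}\,p_{1.10s}\le p_{1.00s}\,p_{1.1}+p_{1.10s'}\,p_{1.0}. \tag{9}$$
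Appendix C derives (9) and gives two-trait distributions that violate it.

### 4.3 A closed-form bound for the total effect

We now take $S$ to be binary. The next assumption concerns only the observed distribution.

**Assumption 5** (Ordered risks). *For all $a,b$, we have $p_{1.ab1}<p_{1.ab0}$ and $\pi_0p_{1.a10}<\pi_1p_{1.a11}$.*

The first condition is the usual collider pattern, and is a strict form of a condition in Theorem 1 of Ding et al. (2017). For instance, participants who believe they were vaccinated without having an AE tend to be the most optimistic. The second condition holds if an AE raises everyone's probability of believing. Both hold in logistic models with positive effects of $S$ and $U$, such as those simulated by Axelrod et al. (2025) under structure (1); see Appendix D.4.

Define
$$\tau=\frac{p_{1.110}}{p_{1.111}},\qquad \rho=\frac{p_{1.001}}{p_{1.000}},\qquad h=o_0(\tau-1),$$
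and
$$\kappa=1-\frac{h(1-\rho)}{\max\{1-\rho h,\ o_1-o_0(1-\rho)\}}. \tag{10}$$

**Proposition 4.** *Under Assumptions 1–3 and 5 with $d=1$, we have $1/2<\kappa<1$ and*
$$VE_T\ \ge\ 1-\kappa\,\frac{p_{1.111}}{p_{1.000}}. \tag{11}$$
*This bound is sharp for rare infections.*

*It remains sharp for rare infections after adding Assumption 4 if the ratio $p_{1.1bs}/p_{1.0bs}$ does not depend on $(b,s)$ and $p_{1.a00}/\kappa<p_{1.a}<\kappa p_{1.a11}$ for $a=0,1$.*

Under Assumption 5, the lower bound in (4) is (11) with $\kappa$ replaced by $1$. That bound uses one AE grade from each arm. The factor $\kappa$ extracts information from the two discarded risks, $p_{1.110}$ and $p_{1.001}$.

The same proof bounds the behavioral risk ratio $\mu_{a1}/\mu_{a0}$ when $\tau$ and $\rho$ are both computed in arm $a$. In that form, the result applies to any study with a binary instrument, treatment and outcome that satisfies the corresponding assumptions.

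## 5 Bounds for vaccine effects under two or more traits

One might expect the constraints to weaken gradually as traits are added, especially when there are many AE grades. For rare infections, the second trait already removes all of them.

**Proposition 5.** *For every $d\ge2$ and every $K$,*
$$\{\mu:0<H_{sj}(\mu)<1\text{ for all }s,j\}\ \subseteq\ \mathcal R_d(P)\ \subseteq\ \{\mu:0\le H_{sj}(\mu)\le1\text{ for all }s,j\}.$$
*In particular, suppose that $\underline p_a<p_{1.a}<\overline p_a$ and $\max_s\pi_sp_{1.a1s}\le p_{1.a}$ for $a=0,1$. Then all six bounds in (4) are sharp for rare infections under Assumptions 1–4.*

The condition $H\le1$ says only that $\mu_{a1}\ge\max_s\pi_sp_{1.a1s}$, which holds without any monotonicity. Apart from this condition, the existing bounds are therefore the right ones for several traits. Our last proposition shows how far apart the two cases can be.

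**Proposition 6.** *Let $S$ be binary. Fix $\pi_0,\pi_1\in(0,1)$, positive AE probabilities $\gamma_{s.a}$, and $\delta>0$. There is a distribution $P$ with these margins for which the following hold under Assumptions 1–4.*

1. *$P$ is compatible with $d=1$, and then each of $VE(0)$, $VE(1)$ and $VE_T$ is confined to an interval of length $\delta$.*
2. *With $d=2$, $P$ is compatible with $VE(0)>1-\delta$. It is also compatible with both $VE(0)$ and $VE_T$ lying below $-1/\delta$.*

These distributions are extreme, and they do not satisfy Assumption 5. Under that assumption, Proposition 4 shows that for rare infections a single trait lowers the bound on $\mu_{11}/\mu_{00}$ by a factor of less than two.

## 6 Numerical example

This example shows that the number of traits can decide whether a trial demonstrates a benefit. It also checks how close (11) is to the sharp bound at attack rates typical of vaccine trials. All values are population quantities.

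### 6.1 Data generating mechanism

We use the ENSEMBLE2 AE rates, $\gamma_{1.1}=0.573$ and $\gamma_{1.0}=0.225$. The trait takes the values $1,2,3$ with probabilities $0.5,0.4,0.1$. Under blinding, $B=1$ exactly when $U+S\ge3$, so $\pi_0=0.1$ and $\pi_1=0.5$. The risks are
$$f_{ab}(u)=0.003\times0.25^a\times1.2^b\times\ell_u,\qquad(\ell_1,\ell_2,\ell_3)=(1,4,24).$$
The risk gradient is deliberately steep. Assumptions 1–5 hold, and the true total effect is $VE_T=70\%$. Table 1 gives the observed risks.

**Table 1.** Observed infection risks (%).

| Arm | $B=0,S=0$ | $B=0,S=1$ | $B=1,S=0$ | $B=1,S=1$ | Overall |
|---|---|---|---|---|---|
| Placebo | 0.700 | 0.300 | 8.640 | 2.880 | 1.516 |
| Vaccine | 0.175 | 0.075 | 2.160 | 0.720 | 0.387 |

### 6.2 Results

The bounds (4) give $-2.9\%\le VE_T\le74.4\%$, and two traits attain the lower limit exactly. Let $U_1$ and $U_2$ be independent Bernoulli variables with means $0.1$ and $0.5$, and set
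$$g_0=U_1,\quad g_1=U_2,\quad f_{00}=0.003+0.008U_2,\quad f_{01}=0.0224+0.064U_1,\quad f_{1b}=f_{0b}/4.$$
This model reproduces Table 1, satisfies Assumption 4, and has $VE_T=-1/35$.

For a single trait, $\tau=3$, $\rho=3/7$, $h=2/9$ and $\kappa=51/59$. Proposition 4 gives $VE_T\ge229/2065\approx11.1\%$, so vaccination must be beneficial.

To assess sharpness, we construct a solution of (7). Let $q=400/697$, $V_0=0.01$ and $W_{a0}=q$. Let $V_1$ equal $1/q$ with probability $q$, and zero otherwise. Let $W_{a1}$ equal $100$ with probability $1394/5073$, and zero otherwise. Direct substitution verifies (7) and Assumption 4 for
$$\mu_{a0}=\frac{697}{693}\,p_{1.a00},\qquad \mu_{a1}=\frac{5073}{5873}\,p_{1.a11}.$$
This vector has $VE_T\approx11.7\%$. At the attack rates in Table 1, the bound (11) is thus within $0.6$ percentage points of the sharp bound.

## 7 Discussion

Monotone confounding by one trait and by several traits give the same signs of bias, but different identified sets. With one trait, the selection biases must be winning probabilities of independent dice, which ties together the two arms and the AE grades. An analyst who can defend a single trait may use Propositions 1 and 4, and can check (9). Otherwise, Proposition 5 supports the existing bounds.

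The results have several limitations. We obtained a closed form for the lower bound on $VE_T$ with binary AEs under Assumption 5. For $VE(0)$, $VE(1)$, graded AEs and general use of Assumption 4, we have an exact characterization and a finite program, but no formula. The gain $1-\kappa$ is of order $(\tau-1)(1-\rho)$, so it is small when confounding is weak. We have not studied sampling uncertainty.

The results also rely on structure (1), which fails if the trait affects AEs or if AEs affect exposure directly. Belief was not measured in ENSEMBLE2, and the semi-synthetic data of Axelrod et al. (2025) already give crossing bounds under this structure, so we did not reanalyze them. An application needs a trial that records both AEs and beliefs.

## References

Axelrod, R., Obolski, U., and Nevo, D. (2025). Nonparametric bounds for vaccine effects in randomized trials. arXiv:2510.25296.

Ding, P., VanderWeele, T. J., and Robins, J. M. (2017). Instrumental variables as bias amplifiers with general outcome and confounding. *Biometrika*, 104:291–302.

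Duarte, G., Finkelstein, N., Knox, D., Mummolo, J., and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association*, 119:1778–1793.

Ellis, J. L. (2014). An inequality for correlations in unidimensional monotone latent variable models for binary variables. *Psychometrika*, 79:303–316.

Esary, J. D., Proschan, F., and Walkup, D. W. (1967). Association of random variables, with applications. *Annals of Mathematical Statistics*, 38:1466–1474.

Hardt, K., et al. (2022). Efficacy, safety, and immunogenicity of a booster regimen of Ad26.COV2.S vaccine against COVID-19 (ENSEMBLE2). *The Lancet Infectious Diseases*, 22:1703–1715.

Holland, P. W. and Rosenbaum, P. R. (1986). Conditional association and unidimensionality in monotone latent variable models. *Annals of Statistics*, 14:1523–1543.

Lehmann, E. L. (1966). Some concepts of dependence. *Annals of Mathematical Statistics*, 37:1137–1153.

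Loevinger, J. (1948). The technic of homogeneous tests compared with some aspects of "scale analysis" and factor analysis. *Psychological Bulletin*, 45:507–529.

Manski, C. F. and Pepper, J. V. (2000). Monotone instrumental variables: With an application to the returns to schooling. *Econometrica*, 68:997–1010.

Mogstad, M., Santos, A., and Torgovitsky, A. (2018). Using instrumental variables for inference about policy relevant treatment parameters. *Econometrica*, 86:1589–1619.

Olivas-Martinez, A. and Tchetgen Tchetgen, E. (2026). Sharp instrumental variable bounds under the marginal sensitivity model. arXiv:2610.22513.

Qi, Y. and Xiong, X. (2026). The missing corner: When sharp causal bounds fail to compose. arXiv:2610.08197.

Steinhaus, H. and Trybuła, S. (1959). On a paradox in applied probabilities. *Bulletin de l'Académie Polonaise des Sciences*, 7:67–69.

Stensrud, M. J., Nevo, D., and Obolski, U. (2024). Distinguishing immunologic and behavioral effects of vaccination. *Epidemiology*, 35:154–163.

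Trybuła, S. (1965). On the paradox of $n$ random variables. *Zastosowania Matematyki*, 8:143–156.

VanderWeele, T. J. (2008). The sign of the bias of unmeasured confounding. *Biometrics*, 64:702–706.

Vuksanovic, P. and Hildebrand, A. J. (2020). On cyclic and nontransitive probabilities. arXiv:2012.05198.

## Contents of the appendix

- Appendices A and B prove the exact characterization and its consequences for (4).
- Appendix C proves the dice characterization and inequality (9).
- Appendix D proves that (11) is valid and sharp for rare infections.
- Appendices E and F treat two or more traits.

## A Proof of Proposition 1: the identified set under a single trait

### A.1 Necessity

Composing with the quantile function of $U$, we may take $U$ to be uniform on $(0,1)$. There are then probability measures $\nu_s$ and $\lambda_j$ on $[0,1]$ such that $g_s(u)=\nu_s([0,u))$ and $f_j(u)=\lambda_j([0,u))$ for almost every $u$. Hence
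$$1-\pi_s=\int x\,\nu_s(dx),\qquad \mu_j=\int(1-t)\,\lambda_j(dt). \tag{A.1}$$
The covariance of $\mathbb I\{U>x\}$ and $\mathbb I\{U>t\}$ is $\min\{x(1-t),t(1-x)\}$, which vanishes if $x=0$ or $t=1$. Fubini's theorem gives the following form of Hoeffding's covariance identity (see Lehmann, 1966):
$$\operatorname{Cov}(g_s,f_j)=\iint_{x>0,\,t<1}x(1-t)\min\left\{1,\frac{1-x}{x}\cdot\frac{t}{1-t}\right\}\nu_s(dx)\,\lambda_j(dt). \tag{A.2}$$

Draw $\xi_s$ from $x\,\nu_s(dx)/(1-\pi_s)$ and $\zeta_j$ from $(1-t)\,\lambda_j(dt)/\mu_j$, all independently. Set $V_s=(1-\xi_s)/\xi_s$ and $W_j=\zeta_j/(1-\zeta_j)$. Equations (6) and (A.2) give $H_{sj}=E\min(1,V_sW_j)$. Also,
$$E(1+V_s)=\frac{\nu_s((0,1])}{1-\pi_s}\le1+o_s,\qquad E(1+W_j)=\frac{\lambda_j([0,1))}{\mu_j}\le\frac1{\mu_j}.$$
This proves (7).

### A.2 Sufficiency

Given (7), set $\xi_s=1/(1+V_s)$ and $\zeta_j=W_j/(1+W_j)$. Define $\nu_s$ on $(0,1]$ by weighting the law of $\xi_s$ by $(1-\pi_s)/x$. Define $\lambda_j$ on $[0,1)$ by weighting the law of $\zeta_j$ by $\mu_j/(1-t)$.

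The moment conditions in (7) say that both measures have mass at most one. Place their remaining mass at $x=0$ and $t=1$, respectively. The resulting functions $g_s$ and $f_j$ are nondecreasing and $[0,1]$-valued. They satisfy (A.1), and by (A.2) they satisfy (6). Hence $\mu\in\mathcal I_1(P)$.

### A.3 Compactness and the number of levels

The probability measures on $[0,1]$ form a weakly compact set. The right-hand sides of (A.1) are continuous in $(\nu_s,\lambda_j)$, as is
$$E(g_sf_j)=\iint\{1-\max(x,t)\}\,\nu_s(dx)\,\lambda_j(dt).$$
The measures that reproduce $P$ therefore form a compact set, and $\mathcal I_1(P)$ is a continuous image of it.

For fixed $j$, the vector $(\mu_j,(E(g_sf_j))_s)$ is the $\lambda_j$-average of the continuous curve
$$t\mapsto\Big(1-t,\ \big(\textstyle\int_t^1g_s(u)\,du\big)_s\Big)\in\mathbb R^{K+1}.$$
By Carathéodory's theorem, a measure with at most $K+2$ atoms gives the same vector. After this replacement, all four $f_j$ are constant on each of at most $4(K+2)+1$ intervals. Replacing each $g_s$ by its averages over these intervals preserves monotonicity and (2). ∎

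## B Proof of Proposition 2: the existing bounds are not sharp

Part 1 is the equality case of Chebyshev's covariance inequality, which can be read from (7). If $\mu_{am}=p_{1.ams}$, then $H_{s,am}=0$, so $V_sW_{am}=0$ almost surely. By independence, one of the two factors is almost surely zero. If $W_{am}=0$, the whole column vanishes and $p_{1.ams}$ is constant in $s$, which is excluded. Hence $V_s=0$ and the whole row vanishes. This proves part 1.

Attaining a bound for $VE(m)$ in (4) requires both risks in the ratio to be at their limits. Thus $\mu_{am}=p_{1.ams}$ for one arm $a$ and some $s$, while $\mu_{a'm}=p_{1.a'}$ for the other arm $a'$. Part 1 then gives $p_{1.a'ms}=p_{1.a'}$, contradicting the hypothesis of part 2.

Attaining the lower bound for $VE_T$ requires $\mu_{00}=p_{1.00s}$ for some $s$. By part 1 and (3), this grade attains all four extrema.

Finally, the VEs are continuous on the compact set obtained by intersecting $\mathcal I_1(P)$ with Assumption 4. A bound that is not attained is therefore not sharp. ∎

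## C Proof of Proposition 3: dice matrices

### C.1 Dice and chains

Given the dice, let $F(t)=(\Pr(X_s\le t))_s$. Column $j$ equals $E\{F(T_j)\}$. The mean of a bounded random vector lies in the convex hull of its range, so each column is a finite convex combination of values of $F$. Since $F$ is coordinatewise nondecreasing, the values used by the four columns together form a chain.

Conversely, suppose that column $j$ equals $\sum_i\alpha_{ij}z^i$ for a chain $z^1\le\dots\le z^n$ and convex weights $\alpha_{ij}$. Take $X_s\in\{1,\dots,n+1\}$ with $\Pr(X_s\le i)=z^i_s$, and take $T_j$ with $\Pr(T_j=i)=\alpha_{ij}$. These dice have the required matrix.

The strict matrices clearly form an open set. For density, extend a given chain so that it runs from $(0,\dots,0)$ to $(1,\dots,1)$ and changes one coordinate at a time. Its convex hull contains a segment in every coordinate direction, so it has nonempty interior. Every point of the hull is then a limit of interior points.

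### C.2 Necessity

Let $\mu\in\mathcal R_1(P)$. Applying Proposition 1 to $(\varepsilon\mu,P_\varepsilon)$ gives $H_{sj}=E\min(1,V_sW_j)$. Let $Z_j$ be uniform on $(0,1)$, independent of each other and of these variables. Then
$$H_{sj}=\Pr(Z_j\le V_sW_j)=\Pr(1/V_s\le W_j/Z_j),$$
where $1/0=\infty$. We may take $X_s=\arctan(1/V_s)$ and $T_j=\arctan(W_j/Z_j)$.

Inequality (8) follows from the usual cycle argument for dice. The events
$$\{X_s\le T_j,\ X_{s'}\le T_{j'}\}\quad\text{and}\quad\{X_{s'}>T_j,\ X_s>T_{j'}\}$$
are disjoint, since together they would give $X_s\le T_j<X_{s'}\le T_{j'}<X_s$. By independence, their probabilities are the two terms of (8).

### C.3 Sufficiency

Let the columns lie in the interior of the hull of $z^1\le\dots\le z^n$, and put $z^0=0$. For $N>1$, let $V_s=N^{-i}$ with probability $z^i_s-z^{i-1}_s$, and let $V_s=0$ with the remaining probability. Then $EV_s\le1/N\le o_s$ for large $N$.

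Define $\tilde z^i_s=E\min(1,V_sN^i)$. The atoms with index at most $i$ contribute $z^i_s$ to this expectation, and the others contribute at most $1/N$. Hence $\tilde z^i\to z^i$ as $N\to\infty$. The support function of the hull of the $\tilde z^i$ therefore converges, uniformly over unit directions, to that of the original hull. Since the columns are interior points of the original hull, they lie in the hull of the $\tilde z^i$ for large $N$.

Fix such an $N$, write column $j$ as a convex combination $\sum_i\alpha_{ij}\tilde z^i$, and let $W_j=N^i$ with probability $\alpha_{ij}$. Then $H_{sj}=E\min(1,V_sW_j)$ exactly. For small $\varepsilon$,
$$EW_j\le N^n\le\frac{1-\varepsilon\mu_j}{\varepsilon\mu_j}.$$
Proposition 1 gives $\varepsilon\mu\in\mathcal I_1(P_\varepsilon)$.

For a general dice matrix, choose a nearby strict matrix and solve (5) for the $p_{1.abs}$, keeping $\mu$ fixed. This defines $P'$. ∎

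### C.4 The observable inequality

Take $j=00$ and $j'=10$ in (8) and multiply by $\mu_{00}\mu_{10}$. This gives
$$p_{1.00s}\,p_{1.10s'}+p_{1.00s'}\,p_{1.10s}\le p_{1.00s}\,\mu_{10}+p_{1.10s'}\,\mu_{00}.$$
Assumption 4 then yields (9).

For a violation, let $K=2$ and set
$$p_{1.a1s}=\varepsilon,\qquad p_{1.001}=p_{1.100}=\varepsilon c,\qquad p_{1.000}=p_{1.101}=\varepsilon c^3.$$
With $(s,s')=(0,1)$, the left side of (9) exceeds $\varepsilon^2c^2$ and the right side is at most $2\varepsilon^2c^3$. Thus (9) fails for $c<1/2$.

For small $c$ we have $\varepsilon c<p_{1.a}<\varepsilon$. Taking $\mu_{a0}=p_{1.a}$ and $\mu_{a1}$ slightly below $\varepsilon$ gives $0<H<1$. By Proposition 5, these data are compatible with two traits and Assumption 4 when $\varepsilon$ is small.

## D Proof of Proposition 4: the bound for the total effect

### D.1 Preliminaries

Let $\tau_a=p_{1.a10}/p_{1.a11}$ and $\rho_a=p_{1.a01}/p_{1.a00}$, so that $\tau=\tau_1$ and $\rho=\rho_0$. Assumption 5 gives
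$$0<\rho_a<1,\qquad 1<\tau_a<\pi_1/\pi_0<o_1/o_0.$$
We view columns as points $(z_0,z_1)$ in the plane. By (5), the columns $a0$ and $a1$ are
$$C_a(x)=(1-x,\ 1-\rho_ax),\qquad L_a(y)=\big(o_0(\tau_ay-1),\ o_1(y-1)\big),$$
evaluated at $x=p_{1.a00}/\mu_{a0}$ and $y=p_{1.a11}/\mu_{a1}$.

The line $L_a$ is below the diagonal at $y=1$, and crosses it at $y_a^*=(o_1-o_0)/(o_1-o_0\tau_a)>1$. Both coordinates then equal
$$\frac{o_0o_1(\tau_a-1)}{o_1-o_0\tau_a}.$$
This number is positive, and it is below one exactly because $\pi_0\tau_a<\pi_1$. So $L_a(y_a^*)$ lies on the open diagonal of the unit square.

Equation (10) says that $\kappa=\max(\kappa_1,\kappa_2)$, where
$$\kappa_1=\frac{1-h}{1-\rho h},\qquad \kappa_2=\frac{o_1-o_0\tau(1-\rho)}{o_1-o_0(1-\rho)}.$$
Since $0<h<(\pi_1-\pi_0)/(1-\pi_0)<\pi_1$, we have $1-\pi_1<\kappa_1<1$.

We also have $0<\kappa_2<1$. The quantity $z_1-(1-\rho)z_0$ increases along $L_1$ and vanishes at $y=1/\kappa_2$. That point is below the diagonal, so $1/\kappa_2<y_1^*$ and
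$$L_1(1/\kappa_2)=(v,(1-\rho)v)\quad\text{for some }v\in(0,1). \tag{D.1}$$
In particular $o_1(1/\kappa_2-1)<1$, which means $\kappa_2>\pi_1$. Hence $1/2<\kappa<1$.

### D.2 Validity

Let $\mu\in\mathcal R_1(P)$, and put $x=p_{1.000}/\mu_{00}$, $y=p_{1.111}/\mu_{11}$ and $k=x/y$. Then $VE_T=1-k\,p_{1.111}/p_{1.000}$, so we must show that $k\le\kappa$.

Since $H\ge0$, we have $x\le1\le y$, that is, $1\le y\le1/k$. Apply (8) with $(s,j)=(0,11)$ and $(s',j')=(1,00)$. This gives $G(y)\le0$, where
$$G(y)=o_0(\tau y-1)(1-\rho ky)+\{1-o_1(y-1)\}\,ky-1.$$
For fixed $k$, the function $G$ is a quadratic with leading coefficient $-k(o_0\tau\rho+o_1)<0$. By concavity, $G(1)\le0$ or $G(1/k)\le0$. Direct calculation gives
$$G(1)=(1-\rho h)(k-\kappa_1),\qquad k\,G(1/k)=\{o_1-o_0(1-\rho)\}(k-\kappa_2).$$
Hence $k\le\kappa_1$ or $k\le\kappa_2$.

### D.3 Sharpness

By Proposition 3, it suffices to find strict matrices with $x/y$ arbitrarily close to $\kappa_1$, and others with $x/y$ arbitrarily close to $\kappa_2$. In both constructions, column $01$ is the diagonal point $L_0(y_0^*)$, and column $10$ is $C_1(x')$ for a sufficiently small $x'>0$.

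*Approaching $\kappa_1$.* For $0<c<1$, let $Q_c$ be the hull of the chain $(0,0),(c,0),(c,1),(1,1)$. Its interior is
$$\{(z_0,z_1):\ 0<z_1<1,\ \ cz_1<z_0<c+(1-c)z_1\}. \tag{D.2}$$
This set contains the open diagonal. It contains $C_a(x)$ whenever $0<x<(1-c)/(1-\rho_ac)$.

Fix $0<x<\kappa_1$, and choose $c\in(h,1)$ with $x<(1-c)/(1-\rho c)$. Since $L_1(1)=(h,0)$, the point $L_1(y)$ lies in (D.2) for all $y$ slightly above one. All four columns are then interior points. The ratio $x/y$ can be made arbitrarily close to $\kappa_1$.

*Approaching $\kappa_2$.* Fix $y$ slightly above $1/\kappa_2$. By (D.1), the point $L_1(y)=(l_0,l_1)$ satisfies $l_1<1-\rho<l_1/l_0$. Choose $q$ and $c$ with
$$1-\rho<q<c<1,\qquad q/c<l_1/l_0,$$
and consider the chain $(0,0),(0,q),(c,q),(c,1),(1,1)$.

- The triangle on the first three points has interior $\{z_0>0,\ (q/c)z_0<z_1<q\}$. This contains $L_1(y)$, and it contains $C_0(x)$ for all $x$ slightly below one.
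- The interior of the triangle on the last three points contains $\{c<z_0<z_1<1\}$. It therefore contains $C_1(x')$ for small $x'$.
- The open diagonal is interior to the hull, because $(0,q)$ and $(c,q)$ lie on opposite sides of it.

The matrix is thus strict, and $x/y$ can be made arbitrarily close to $\kappa_2$.

*Adding Assumption 4.* If $p_{1.1bs}/p_{1.0bs}$ is constant, then $C_0=C_1$ and $L_0=L_1$. We may then use the same $x$ and $y$ in both arms, which repeats the columns $C_0(x)$ and $L_1(y)$ and keeps the matrix strict. With $k=x/y$ and $x\le1\le y$,
$$\mu_{a0}=p_{1.a00}/x\le p_{1.a00}/k,\qquad \mu_{a1}=p_{1.a11}/y\ge k\,p_{1.a11}.$$
The stated strict inequalities give Assumption 4 when $k$ is close to $\kappa$. ∎

### D.4 Logistic models satisfy Assumption 5

Let $g_s(u)=\operatorname{expit}(\beta_0+\beta_Ss+\beta_Uu)$ with $\beta_S,\beta_U>0$. Suppose that $U$ is nondegenerate and that every $f_{ab}$ is strictly increasing. Then $g_0<g_1$, which gives the second condition. Moreover,
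$$\frac{g_0}{g_1}=e^{-\beta_S}+(1-e^{-\beta_S})g_0,\qquad \frac{1-g_0}{1-g_1}=e^{\beta_S}\,\frac{g_0}{g_1}.$$
For each $b$, the likelihood ratio of $U\mid(B=b,S=0)$ to $U\mid(B=b,S=1)$ is therefore strictly increasing. Its covariance with $f_{ab}$ under the latter law is positive, and equals $p_{1.ab0}-p_{1.ab1}$.

## E Proof of Proposition 5: two or more traits

The inequality $H\ge0$ follows from (6) and the covariance inequality of Esary et al. (1967). The inequality $H\le1$ follows from $E\{(1-g_s)f_j\}\ge0$.

For the other inclusion it suffices to take $d=2$, since further traits can be left unused. Let $U$ be uniform on the unit square, and number the columns $j=1,\dots,4$. For small $\eta>0$, define the rectangles
$$R_j=[1-\eta^j,1]\times[1-\eta^{5-j},1].$$
Their indicators are coordinatewise nondecreasing. Each has area $\eta^5$, and any two overlap in area at most $\eta^6$. Set $f_j=\varepsilon\mu_j\eta^{-5}\,\mathbb I_{R_j}$. This function has mean $\varepsilon\mu_j$, and it is at most one when $\varepsilon$ is small relative to $\eta^5$.

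Fix $s$, and put $w_0=\pi_s$ and $w_j=\pi_s+(1-\pi_s)H_{sj}$. By (6), we need a nondecreasing $g_s$ with
$$Eg_s=w_0,\qquad E(g_s\mid U\in R_j)=w_j\quad(j=1,\dots,4).$$
Since $0<H<1$, we have $0<w_0<w_j<1$. Choose $r>0$ so that these inequalities hold for every vector $c$ in the cube $\|c-w\|_\infty\le r$. For $c$ in this cube, define
$$g^c=\max\{c_0,\ c_1\mathbb I_{R_1},\dots,c_4\mathbb I_{R_4}\},\qquad \Phi(c)=\big(Eg^c,\ (E(g^c\mid U\in R_j))_j\big).$$

The function $g^c$ is nondecreasing and $[0,1]$-valued. It equals $c_0$ outside a set of area at most $4\eta^5$, and it equals $c_j$ on all but a fraction at most $3\eta$ of $R_j$. Hence $\|\Phi(c)-c\|_\infty\le4\eta$.

If $4\eta\le r$, the continuous map $c\mapsto w+c-\Phi(c)$ sends the cube into itself. Brouwer's fixed point theorem gives a vector $c$ with $\Phi(c)=w$, and we take $g_s=g^c$. One small $\eta$ works for all $s$, so $\mu\in\mathcal R_2(P)$.

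Under the additional conditions of the proposition, every $\mu$ with
$$\underline p_a<\mu_{a0}<p_{1.a}<\mu_{a1}<\overline p_a\qquad(a=0,1)$$
satisfies $0<H<1$ and Assumption 4. The infima and suprema of the VEs over this box are the bounds (4). ∎

## F Proof of Proposition 6: one trait against two

For small $\eta>0$, let $t_0=1+(1-\eta)/o_0$, $t_1=1$ and $q_a=\sum_s\gamma_{s.a}\pi_st_s$. Since $\pi_0t_0=1-\eta(1-\pi_0)$,
$$q_a\to q_a^*=\gamma_{0.a}+\gamma_{1.a}\pi_1\in(0,1)\quad\text{as }\eta\to0.$$
Define $P$ by
$$p_{1.a1s}=\varepsilon t_s,\qquad p_{1.a00}=\varepsilon\eta q_a,\qquad p_{1.a01}=\varepsilon\eta^2q_a.$$
For small $\eta$, we have $q_a<p_{1.a}/\varepsilon<(1+\eta)q_a<1$. Write $\tilde\mu=\mu/\varepsilon$. The matrix $H$ depends on $\tilde\mu$ and $\eta$ but not on $\varepsilon$, which we choose last.

*One trait gives short intervals.* The inequalities $0\le H\le1$ give $1-\eta\le\tilde\mu_{a1}\le1$. Therefore
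$$H_{0,a1}\ge1-\eta,\qquad H_{1,a1}\le\eta':=\frac{o_1\eta}{1-\eta}.$$
With $x_a=\eta q_a/\tilde\mu_{a0}$, column $a0$ is $(1-x_a,\,1-\eta x_a)$. Inequality (8) gives
$$(1-\eta)(1-\eta x_a)+(1-\eta')x_a\le1,$$
and hence $(1-\eta-\eta')x_a\le\eta$. Together with Assumption 4, this yields
$$(1-\eta-\eta')q_a\le\tilde\mu_{a0}\le(1+\eta)q_a.$$
As $\eta\to0$, all compatible vectors converge uniformly to $\tilde\mu_{a0}=q_a^*$ and $\tilde\mu_{a1}=1$. For small $\eta$, each VE is thus confined to an interval of length $\delta$, whatever the value of $\varepsilon$.

*One trait is compatible with $P$.* Take $\mu_{a0}=p_{1.a}$, so that $x_a<\eta$. Choose $c$ with $\max_ax_a<1-c<\eta$. Both columns $a0$ then lie in (D.2). For $\tilde\mu_{a1}$ slightly below one, both columns $a1$ are close to $(1-\eta,0)$ and have positive second coordinate, so they also lie in (D.2). The matrix is strict, and Assumption 4 holds.

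*Two traits give wide intervals.* Keep these values of $\tilde\mu_{a1}$, and let $(\tilde\mu_{00},\tilde\mu_{10})$ equal either $(q_0,\,2\eta q_1)$ or $(2\eta q_0,\,q_1)$. For $\eta<1/2$, both choices satisfy $0<H<1$ and Assumption 4. As $\eta\to0$, the first has $VE(0)\to1$, and the second has $VE_T\le VE(0)\to-\infty$.

Fix $\eta$ small enough for all of these statements. By Propositions 3 and 5, the three constructed vectors lie in their respective identified sets once $\varepsilon$ is sufficiently small. ∎
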